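# Greedy Rounding at All Scales: Capacitated K-Medians and Submodular Cover with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic polynomial-time algorithm for the weighted non-metric $k$-medians problem with hard capacities and splittable demands. On a network with $N$ nodes and arcs, it chooses sites of total size $O(k\log N)$ that meet every demand, respect every capacity, and have total distance at most that of the best solution of size $k$. The factor is independent of the numbers in the input, and is optimal up to a constant unless P = NP.

The algorithm comes from a general result on submodular cover, where the classical greedy ratio is $O(\log U)$ for numerical range $U$. We reduce this to $O(\log N+\log\log U)$ for functions obtained by optimizing out hidden variables from a sum of $N$ submodular terms of bounded arity in $N$ variables, given an oracle for that optimization. This covers networks with gains, convex costs, and effective resistances. For Boolean variables, and arbitrarily weighted submodular terms of any arity with integer values in $[0,\rho]$, we obtain the ratio $O(\log (N\rho))$.

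## 1 Introduction

An instance of the *capacitated $k$-medians problem* is a directed graph with a *demand* $d(v)$ at each node and a *capacity* $u(a)$ and *length* $\ell(a)$ on each arc, all non-negative integers. Some $m$ of the nodes are *sites*, each with a rational $\mathrm{size}(s)\ge0$. A set $S$ of sites serves the demands by a flow that obeys the capacities and has net inflow at least $d(v)$ at each $v\notin S$. Let $\mathrm{dist}(S)$ be the least total length of such a flow, or $\infty$ if there is none. The goal is to minimize $\mathrm{dist}(S)$ subject to $\mathrm{size}(S)\le k$. In the *distance-constrained* version, the goal is to minimize $\mathrm{size}(S)$ subject to $\mathrm{dist}(S)\le D$.

Ordinary $k$-medians is the bipartite case with unit demands. A hard capacity on a site is a single arc through which all of its flow must leave.

**Lattice Cover.** We treat this problem as a case of a more general one. There is a finite set of *coordinates*, each ranging over a compact set of non-negative reals containing $0$. A *potential* $\pi$ gives a value to each coordinate. Write $\wedge$ and $\vee$ for coordinatewise minimum (meet) and maximum (join), and $\top$ for the largest potential. A function $G$ is *supermodular* if
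$$G(\pi\vee\pi')+G(\pi\wedge\pi')\ge G(\pi)+G(\pi').$$

We are given $F=\sum_jF_j$, where each *term* $F_j$ is continuous and supermodular and depends on at most $q$ coordinates. There are at most $N$ coordinates and at most $N$ terms, with $N\ge\max\{2,q\}$ and $q\ge1$. Each of $m$ sites has a size and *grounds* a specified set of coordinates. For a potential $h$, let $h[S]$ be $h$ with every coordinate grounded by a site of $S$ set to zero. Define
$$g(h)=\max_{\pi\le h}F(\pi),\qquad \delta(h)=\max\{0,g(h)\}.$$
In this role we call $h$ a *ceiling*. A set $S$ is *feasible* if $\delta(\top[S])=0$. The *lattice cover problem* asks for a feasible set of minimum size. It is a submodular cover problem whose hidden variables are the coordinates.

We assume an oracle that, given $h$, returns $g(h)$ and a maximizer $\pi(h)$. We also assume that $F$ is scaled so that every positive value of $\delta(\top[S])$ lies in $[1,U]$, where $U\ge4$.

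**Weighted Sums.** Our second general problem allows terms of any arity. Let $I$ be a set of at most $N$ elements, including the sites. We have value oracles for at most $N$ submodular functions $f_j:2^I\to\{0,1,\dots,\rho\}$, together with rational weights $w_j>0$ and a rational target $\tau$. The *weighted-sum cover problem* asks for a minimum-size set $S$ of sites with
$$f(S)\doteq\min_{S\subseteq T\subseteq I}\ \sum_jw_jf_j(T)\ \ge\ \tau.$$
Maximum flow is an example with $\rho=1$: each arc gives a term, weighted by its capacity. The terms may also be matroid rank functions.

**Results.** Figure 1 lists our guarantees. All the algorithms are deterministic. They approximate only the size, relative to the integer optimum, and meet every other constraint exactly.

| problem | classical greedy ratio | ratio proved here |
|---|---|---|
| capacitated $k$-medians, $N$ nodes and arcs | $O(\log (N\cdot\text{largest number}))$ | $O(\log N)$ |
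| gains, convex costs or resistances, input length $L$ | $L^{O(1)}$ | $O(\log L)$ |
| lattice cover, given the oracle | $O(\log U)$ | $O(q\log(N\log U))$ |
| weighted-sum cover | $O(\log(N\rho\max_j w_j))$, for integer weights | $O(\log(N\rho))$ |

*Figure 1: Approximation ratios for the size. The ratio $O(\log N)$ also holds when one set of sites must serve several networks, each with its own distance bound, and $N$ is their total size.*

Section 6 shows that the dependence on $q$ and on $\log\rho$ is nearly tight in the oracle model. It also shows that, under the exponential-time hypothesis, lattice cover has no ratio polylogarithmic in $N$ alone. We do not optimize constants or running times.

**Method.** A greedy algorithm spends $O(k)$ to halve the remaining deficit, so it may pay separately for each numerical scale. For example, take one node of demand $2^t$, unit-size sites supplying $2^{t-1},\dots,2,1$, and one site of size 3 supplying everything. Greedy chooses all $t+1$ sites.

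We instead construct one subproblem for each scale and run greedy on all of them together. The ceiling of a subproblem is the join of potentials that have value near zero and meet little of a fractional solution. The main structural fact, Lemma 4, is that the deficit under such a ceiling exceeds its scale by only a polynomial factor. A second greedy run, on a set-cover instance, links each scale to the next. Both the ceilings and the fractional solution are learned from failed attempts at rounding.

**Previous Work.** For $k$-medians with $n$ elements and no capacities, Lin and Vitter [12] obtained distance $(1+\epsilon)D$ with size $O((1+1/\epsilon)k\log n)$. Young [19], our starting point, reduced the size to about $k\ln(n+n/\epsilon)$ and asked how to proceed when $k$ is given in place of $D$. Chrobak, Kenyon, Noga and Young [7] removed the loss in distance with size $O(k\log n)$. Young [20] improved their ratio to $1+2\ln(n/k)$ for unit sizes.

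With capacities and no metric, the published bounds that we know rest on Wolsey's greedy analysis of submodular cover [18] and grow with the logarithm of the input numbers. They include those of Bar-Ilan, Kortsarz and Peleg [4] for capacitated location problems, Andreev et al. [3] for simultaneous source location, and Kortsarz and Nutov [10] for source location with flow-cost bounds. Ratios independent of the numbers are known for covering integer programs [9] and weighted coverage constraints [6], using the knapsack-cover inequalities of Carr et al. [5].

Our inequalities are Wolsey's, imposed under arbitrary ceilings on the hidden variables. Lemma 3 is the greedy argument of [18, 19], and Lemma 6 is due to Goemans (see [15]). We also use standard lattice arguments [17], the strategy of either rounding or finding a violated inequality [2, 5], and multiplicative weight updates [14].

## 2 Lattice Cover Rounding Scheme

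This section defines a relaxation of lattice cover and shows how to round it. Assume for now that all sizes are positive. Assume also that $F(0)\le0$, since otherwise no set is feasible.

**Lemma 1** *Let $G$ be supermodular and at most $\mu$ on a family of potentials closed under $\wedge$ and $\vee$. If $p$ is the meet or the join of members $p_1,\dots,p_r$, then $\mu-G(p)\le\sum_t(\mu-G(p_t))$.*

**Proof:** For two members, supermodularity gives
$$[\mu-G(p_1\wedge p_2)]+[\mu-G(p_1\vee p_2)]\le[\mu-G(p_1)]+[\mu-G(p_2)],$$
and both terms on the left are non-negative. Now use induction. $\square$

**The relaxation.** A *fractional solution* is a vector $x\ge0$, indexed by the sites, such that for every ceiling $h$
$$\sum_s x(s)\,\big[\delta(h)-\delta(h[s])\big]\ \ge\ \delta(h).\tag{1}$$
Write $\mathrm{size}(x)=\sum_sx(s)\,\mathrm{size}(s)$ and $x(Y)=\sum_{s\in Y}x(s)$.

**Lemma 2** *The indicator vector of any feasible set $O$ satisfies (1).*

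**Proof:** Suppose $\delta(h)>0$, so that $O\ne\emptyset$. If $\delta(h[s])=0$ for some $s\in O$, that term suffices. Otherwise let $p$ be the meet of the maximizers $\pi(h[s])$ for $s\in O$. Since $p\le\top[O]$, we have $F(p)\le0$. Apply Lemma 1 to the potentials below $h$, with $\mu=\delta(h)$. $\square$

Let $\phi$ be a non-negative, non-increasing function on sets of sites. The procedure $\mathrm{greedy}(\phi)$ starts from the empty set. It repeatedly adds the site that decreases $\phi$ most per unit size, and stops when $\phi\le1/2$.

**Lemma 3** *Suppose $\phi(\emptyset)\le\Phi$ with $\Phi\ge1$, and $\sum_sx(s)[\phi(S)-\phi(S+s)]\ge\phi(S)$ at each set $S$ that greedy visits. Then greedy takes at most $m$ steps and returns a set of size at most $\mathrm{size}(x)\ln(2\Phi)+\max_s\mathrm{size}(s)$.*

The proof is in the Appendix.

**Light potentials.** The *support* of a potential is $\mathrm{supp}(\pi)=\{s:\pi[s]\ne\pi\}$. Call $\pi$ *light* if $x(\mathrm{supp}(\pi))<1/(q+1)$. The left side of (1) is at most $x(\mathrm{supp}(h))\,\delta(h)$, and the support of a join is the union of the supports. Hence (1) implies
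$$\delta(h)=0\quad\text{whenever $h$ is a join of at most $q+1$ light potentials.}\tag{2}$$
The next lemma extends this, approximately, to arbitrarily many light potentials of value near zero.

**Lemma 4** *Let $x$ be a fractional solution and $\xi>0$. Let $h$ be the join of a non-empty finite set of light potentials $\beta$, each with $F(\beta)\ge-\xi$. Then $g(h)\le(q+3)N^2\xi$.*

**Proof:** Keeping one potential for each coordinate, write $h=\beta_1\vee\dots\vee\beta_r$ with $r\le N$. Let $h_t=\beta_1\vee\dots\vee\beta_t$, and define
$$\partial G(a,b)=G(a\vee b)+G(a\wedge b)-G(a)-G(b).$$
Fix $t\ge2$.

*Claim 1: $F(h_{t-1}\wedge\beta_t)\ge-2N\xi$.* For $t'<t$, (2) shows that $F\le0$ below $\beta_{t'}\vee\beta_t$. Lemma 1 therefore gives $F(\beta_{t'}\wedge\beta_t)\ge-2\xi$. These $t-1$ meets all lie below $\beta_t$, and their join is $h_{t-1}\wedge\beta_t$. A second use of Lemma 1 proves the claim.

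*Claim 2: $\partial F(h_{t-1},\beta_t)\le(q+1)N\xi$.* Fix a term $F_j$. On the coordinates that it depends on, $h_{t-1}$ agrees with the join $\gamma$ of at most $q$ of $\beta_1,\dots,\beta_{t-1}$. Since every term is supermodular,
$$\partial F_j(h_{t-1},\beta_t)=\partial F_j(\gamma,\beta_t)\le\partial F(\gamma,\beta_t).$$
By (2), $F\le0$ below $\gamma\vee\beta_t$, and so Lemma 1 gives $F(\gamma)\ge-q\xi$. Thus the right side is at most $(q+1)\xi$. Summing over $j$ proves the claim.

Since $F(\beta_t)\le0$, the two claims give
$$F(h_t)-F(h_{t-1})=F(\beta_t)-F(h_{t-1}\wedge\beta_t)+\partial F(h_{t-1},\beta_t)\le(q+3)N\xi.$$
As $F(h_1)\le0$, it follows that $F(h)\le(N-1)(q+3)N\xi$.

Finally, for any potential $\pi$ and any $t$,
$$F(\pi\vee\beta_t)\ge F(\pi)+F(\beta_t)-F(\pi\wedge\beta_t)\ge F(\pi)-\xi.$$
Joining a maximizer below $h$ with $\beta_1,\dots,\beta_r$ in turn gives $g(h)\le F(h)+N\xi$. $\square$

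**Lowering a ceiling.** Any ceiling with positive deficit can be replaced by one of the kind in Lemma 4, at the price of $N$ set-cover constraints.

**Lemma 5** *Suppose $\sum_sx(s)\ge1$ and $\delta(c)>0$. With $m$ oracle calls we can compute a set of sites $Y_i$ for each coordinate $i$, and a set $B$ of at most $N$ potentials with join $c'\le c$ (where $c'=0$ if $B=\emptyset$), such that:*

1. *each $x(Y_i)\ge1/(q+1)$;*
2. *each $\beta\in B$ is light and has $F(\beta)\ge-N\delta(c)$;*
3. *if $S$ intersects every $Y_i$, then $\delta(c'[S])=\delta(c[S])$.*

**Proof:** Let $\pi^s=\pi(c[s])$ if $\delta(c[s])>0$, and $\pi^s=0$ otherwise. For each coordinate $i$, let $\lambda_i$ be the least number for which
$$Y_i=\{s:\pi^s_i\le\lambda_i\}$$
has property 1. For each $i$ with $\lambda_i>0$, put into $B$ the potential
$$\beta^i=\bigwedge\{\pi^s:\pi^s_i\ge\lambda_i\}.$$
Its $i$th coordinate is $\lambda_i$. Thus $c'_i\ge\lambda_i$ for all $i$, and clearly $c'\le c$.

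No site $s$ is in the support of its own $\pi^s$. So $\mathrm{supp}(\beta^i)\subseteq\{s:\pi^s_i<\lambda_i\}$, and the minimality of $\lambda_i$ makes $\beta^i$ light. Moreover $\beta^i$ is the meet of at most $N$ of the potentials defining it, one for each coordinate. These are non-zero, so they have positive value. Lemma 1 with $\mu=\delta(c)$ now gives property 2.

For property 3 we may assume $\delta(c[S])>0$. Then $\pi^s$ is a maximizer below $c[s]$ for every $s\in S$. If $\pi$ is a maximizer below $c[S]$, then $\pi\vee\pi^s\le c[s]$, so
$$F(\pi\wedge\pi^s)\ge F(\pi)+F(\pi^s)-F(\pi\vee\pi^s)\ge F(\pi).$$
Repeating this for each $s\in S$ yields a maximizer $\pi$ below $c[S]$ with $\pi\le\pi^s$ for all $s\in S$. Because $S$ intersects $Y_i$, we get $\pi_i\le\lambda_i\le c'_i$ for every $i$. Hence $\pi\le c'[S]$. $\square$

The rounding scheme is given in Figure 2. We call the loop in lines 4–8 a *sweep*, and a return to line 2 a *stall*. Let $\sigma\ge1$ bound the number of distinct values of $\theta$ chosen in line 5 during the whole run. We can always take $\sigma\le1+\log_2U$.

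> **input:** *lattice cover instance, fractional solution $x$.*
> **output:** *feasible set of sites.*
>
> 1. Let $B_\theta:=\emptyset$ for each power of two $\theta\in[1,U]$. Write $h_\theta$ for the join of $B_\theta$.
> 2. Let $R:=\mathrm{greedy}(\phi)$, where $\phi(S)=\sum_{\theta:B_\theta\ne\emptyset}\delta(h_\theta[S])/\theta$.
> 3. Let $c:=\top[R]$ and $\mathcal Y:=\emptyset$.
> 4. While $\delta(c)\ge1$ do:
> 5. &emsp;Let $\theta$ be the power of two with $\theta\le\delta(c)<2\theta$.
> 6. &emsp;Apply Lemma 5 to $c$, obtaining $B$, $c'$ and the sets $Y_i$.
> 7. &emsp;If $\delta(c')\ge\theta$, set $B_\theta:=B_\theta\cup B$ and go to line 2.
> 8. &emsp;Add the sets $Y_i$ to $\mathcal Y$ and set $c:=c'$.
> 9. Let $R':=\mathrm{greedy}(\psi)$, where $\psi(S)$ counts the sets in $\mathcal Y$ that $S$ misses.
> 10. Return $R\cup R'$.

*Figure 2: Lattice cover rounding scheme. A stall discards the chosen sites and keeps the sets $B_\theta$.*

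**Guarantee 1** *Let $C=2(q+3)N^3$. Given a fractional solution $x$, the rounding scheme stalls at most $2C\sigma$ times and returns a feasible set of size at most*
$$\mathrm{size}(x)\,\big[\ln(2C\sigma)+(q+1)\ln(2N\sigma)\big]+2\max_s\mathrm{size}(s).$$

**Proof:** Lemma 5 applies in line 6 because (1) at $c$ forces $\sum_s x(s)\ge1$. Every member of $B_\theta$ is light and has value at least $-2N\theta$. So by Lemma 4, whenever $B_\theta\neq\emptyset$,
$$g(h_\theta)\le C\theta.\tag{3}$$

*Size.* In line 2 we have $\phi(\emptyset)\le C\sigma$ by (3). The hypothesis of Lemma 3 follows by summing (1) at the ceilings $h_\theta[S]$, with weights $1/\theta$. Within a sweep $\theta$ strictly decreases, so a sweep has at most $\sigma$ steps and $\psi(\emptyset)\le N\sigma$. By property 1, Lemma 3 applies to $\psi$ with $(q+1)x$ in place of $x$. Adding the two bounds gives the stated size.

*Stalls.* Consider a stall at $\theta$, and let $h'$ be the new value of $h_\theta$. We have $c'\le h'$ and $c'\le\top[R]$, so $g(h'[R])\ge\theta$. In particular $g(h_\theta)\ge\theta$ after the first stall at $\theta$.

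At a later stall, let $h\le h'$ be the previous value of $h_\theta$. Line 2 ensured that $g(h[R])\le\theta/2$. The function $g$ is supermodular, as one sees by taking the meet and join of two maximizers. Since $h\wedge h'[R]=h[R]$ and $h\vee h'[R]\le h'$,
$$g(h')-g(h)\ \ge\ g(h'[R])-g(h[R])\ \ge\ \theta/2.$$
By (3) there are at most $2C$ stalls at each $\theta$.

*Feasibility.* Let $c_0=\top[R],c_1,\dots,c_T$ be the ceilings of the last sweep. The set $R'$ intersects every member of $\mathcal Y$, so property 3 gives
$$\delta(\top[R\cup R'])=\delta(c_0[R'])=\dots=\delta(c_T[R'])\le\delta(c_T)<1.$$
The left side is either zero or at least one, so it is zero. $\square$

## 3 Lattice Cover Algorithm

We now remove the need for a fractional solution. The proof of Guarantee 1 uses only polynomially many of the inequalities (1), all at ceilings that the algorithm can compute:

- the ceilings $c$ in line 6;
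- the ceilings $h_\theta[S]$, for the sets $S$ visited in line 2;
- for each value of each $h_\theta$, the $O(N^2)$ ceilings $\beta_t$, $\beta_{t'}\vee\beta_t$ and $\gamma\vee\beta_t$ in the proof of Lemma 4.

So we can run the scheme on any $x\ge0$, checking each of these inequalities when it is needed. Either Guarantee 1 holds for the run, or we find a ceiling at which (1) fails. The algorithm in Figure 3 uses such a ceiling to correct $x$.

> **input:** *lattice cover instance, $k$.*
> **output:** *feasible set, or "no feasible set has size at most $k$."*
>
> 1. Discard the sites of size more than $k$. If the others together are infeasible, answer no.
> 2. Let $S_0$ be the sites of size at most $k/m$. If $S_0$ is feasible, return it.
> 3. Replace $\top$ by $\top[S_0]$ and remove $S_0$. Let $y(s):=1$ for each remaining site.
> 4. Repeat $\lfloor6m\ln m\rfloor+1$ times:
> 5. &emsp;Let $x(s):=2k\,y(s)/(\mathrm{size}(s)\,|y|)$, where $|y|=\sum_sy(s)$.
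> 6. &emsp;Run the rounding scheme with checks. If it returns $S$, return $S\cup S_0$.
> 7. &emsp;Otherwise (1) failed at some $h$. Let $a(s):=1-\delta(h[s])/\delta(h)$.
> 8. &emsp;Multiply each $y(s)$ by $1+k\,a(s)/(m\,\mathrm{size}(s))$.
> 9. Answer no.

*Figure 3: Lattice cover algorithm.*

**Guarantee 2** *The algorithm either returns a feasible set of size $O(qk\log(N\sigma))$, which is $O(qk\log(N\log U))$, or correctly reports that no feasible set has size at most $k$. The number of oracle calls and arithmetic operations is polynomial in $N$, $m$ and $\log U$.*

**Proof:** We have $\mathrm{size}(S_0)\le k$ and $\mathrm{size}(x)=2k$, and every remaining site has size at most $k$. The bounds on size and work therefore follow from Guarantee 1.

Suppose a feasible set of size at most $k$ exists, and let $O$ be its part outside $S_0$. At each update, $\sum_sx(s)a(s)<1$, while $\sum_{s\in O}a(s)\ge1$ by Lemma 2. The first inequality shows that $|y|$ grows by a factor less than $1+1/(2m)$.

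Each multiplier in line 8 is $1+z$ with $0\le z\le1$, and $\ln(1+z)\ge z\ln2$ in this range. So the second inequality shows that
$$\sum_{s\in O}\frac{\mathrm{size}(s)}{k}\ln y(s)$$
grows by at least $(\ln2)/m$. This sum starts at zero and never exceeds $\ln|y|$. After $t$ updates we thus have $t(\ln2)/m\le\ln m+t/(2m)$, which forces $t\le6m\ln m$. Line 9 is not reached. $\square$

To approximate the minimum size, try $k=0$ and $k=2^j\,\mathrm{size}(s)$ for all sites $s$ and $0\le j\le\lceil\log_2m\rceil$. For any set $O$, one of these values lies between $\mathrm{size}(O)$ and $2\,\mathrm{size}(O)$.

**Several instances.** Suppose one set of sites must be feasible for several instances. Keep separate sets $B_\theta$ for each, and let $\phi$ sum over all of them. Sweep each instance with the same $R$, return to line 2 of Figure 2 if any sweep stalls, and collect all the sets $Y_i$ in one $\mathcal Y$. Both proofs apply unchanged, with $\sigma$ summed over the instances.

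## 4 Capacitated K-Medians Algorithm

Here we express the distance constraint as a lattice cover problem and show that $\sigma$ is polynomial in the size of the network. The latter step uses the following lemma, proved in the Appendix.

**Lemma 6 (Goemans; see [15])** *Fix $M\ge2$ real numbers and an integer $Q\ge1$. Among their integer combinations with coefficients in $[-Q,Q]$, the positive ones meet only $O(M\log(MQ))$ of the intervals $[2^j,2^{j+1})$.*

**Guarantee 3** *Consider one or more networks on the same sites, with $N$ nodes and arcs in total and an integer distance bound for each. Given $k$, a deterministic polynomial-time algorithm either returns a set of size $O(k\log N)$ meeting every bound, or correctly reports that no set of size at most $k$ does so.*

**Proof:** Fix one network, with bound $D\ge0$, and let $H=D+1$. Allow any node to buy flow at price $H$ per unit. This relaxed problem has an integral optimum, so its value is at most $D$ exactly when $\mathrm{dist}(S)\le D$. By linear programming duality, its value minus $D$ is the maximum of
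$$F(\pi)=\sum_vd(v)\pi_v-\sum_{a=(v,w)}u(a)\max\{0,\ \pi_w-\pi_v-\ell(a)\}-D\tag{4}$$
over potentials with values in $[0,H]$ that vanish on $S$.

A concave function of $\pi_w-\pi_v$ is supermodular. So (4) is a lattice cover instance with $q=2$, in which each site grounds its own node. Each $\delta(\top[S])$ is an integer, and we may take $U=4+H\sum_vd(v)$.

The oracle solves a linear program with one extra variable for each arc, and returns an optimal vertex. At a vertex, every node is connected to some node $z$ with $\pi_z\in\{0,h_z\}$ by an undirected path of arcs satisfying $\pi_w-\pi_v=\ell(a)$. Otherwise its component could be shifted slightly in both directions. Each coordinate of $\pi(h)$ is therefore zero or a coordinate of $h$, plus a signed sum of distinct lengths. In particular all potentials that arise are integral, and the running time is polynomial.

It remains to bound $\sigma$. Let $c_0,c_1,\dots$ be the ceilings of any sweep. The coordinates of $c_0$ are $0$ or $H$, and each non-zero coordinate of $c_{t+1}$ is a coordinate of some $\pi(c_t[s])$. By induction, each coordinate of $\pi(c_t)$ is $0$ or $H$ plus an integer combination of lengths, with coefficients of absolute value at most $t+1$.

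Line 5 examines $c_t$ only for $t<\sigma$. By (4), $\delta(c_t)$ is then an integer combination, with coefficients of absolute value at most $2\sigma+1$, of a fixed list of $O(N^2)$ numbers. The list consists of $D$ and the products of a demand or capacity with a length or $H$. Taking $\sigma$ to be the actual number of scales in the run, Lemma 6 gives $\sigma=O(N^2\log(N\sigma))$, so $\sigma=O(N^2\log N)$.

The sum of $\sigma$ over all the networks is still polynomial in $N$. Guarantee 2 completes the proof. $\square$

**Corollary 1** *Given one network and $k$, we can find in deterministic polynomial time a set of size $O(k\log N)$ whose distance is at most that of every set of size at most $k$.*

**Proof:** Run the algorithm with $D=\sum_au(a)\ell(a)$. If it answers no, all sets of size at most $k$ have infinite distance and any of them will do. Otherwise binary search finds a $D$ at which it succeeds, such that either $D=0$ or it answers no at $D-1$. This $D$ is at most the optimal distance. $\square$

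Running Corollary 1 for the values of $k$ listed in Section 3 gives a polynomial list of solutions. For every $O$, some listed $S$ has $\mathrm{size}(S)\le O(\log N)\,\mathrm{size}(O)$ and $\mathrm{dist}(S)\le\mathrm{dist}(O)$. This is an $O(\log N)$-approximation for non-metric facility location with hard capacities and splittable demands. Using one network for each demand node in Guarantee 3 gives the same ratio for source location with arc capacities and flow-cost bounds.

**Other networks.** The same algorithm handles three further constraints on $S$.

- *Gains.* Each unit entering arc $a$ arrives as $\gamma(a)$ units, for a rational $\gamma(a)>0$. Flows may be fractional, and we require $\mathrm{dist}(S)\le D$.
- *Convex costs.* Flows are integral, and sending $t\le u(a)$ units on arc $a$ costs $\ell_a(t)$. Here $\ell_a$ is convex, non-decreasing, integer-valued and computable in polynomial time, with $\ell_a(0)=0$. We require total cost at most $D$.
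- *Resistances.* The graph is undirected and connected, with positive rational conductances $\kappa_{vw}$. We require the effective resistances from all nodes to $S$ to sum to at most $D$.

**Guarantee 4** *For each of these constraints, the minimum size can be approximated within $O(\log L)$ in deterministic polynomial time, where $L$ is the input length.*

**Proof:** In each case we give a lattice cover instance with $q=2$ and with $N$ and $\log U$ polynomial in $L$.

For gains, replace $\pi_w$ by $\gamma(a)\pi_w$ in the arc terms of (4). They remain supermodular. By Cramer's rule there is an integer $Q=2^{L^{O(1)}}$, independent of $S$ and $H$, such that each vertex of the relaxed flow problem has a common denominator at most $Q$. Take $H=Q(D+1)$, so that a vertex buying any flow costs more than $D$, and multiply $F$ by $Q$. The oracle again returns an optimal vertex of a linear program.

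For convex costs, view arc $a$ as $u(a)$ parallel unit arcs with lengths $\ell_a(t)-\ell_a(t-1)$. Their terms in (4) add up to the single term $-\max_t\,[t(\pi_w-\pi_v)-\ell_a(t)]$, which binary search evaluates. By integrality we may restrict potentials to $\{0,\dots,H\}$. The oracle must then minimize a sum of convex functions of bounded integer variables and their pairwise differences. This takes polynomial time [1].

For resistances, Dirichlet's principle says that the resistance from $z$ to a non-empty $S$ is the maximum of
$$2\pi_z-\sum_{vw}\kappa_{vw}(\pi_v-\pi_w)^2$$
over potentials vanishing on $S$. The maximizer has values between $0$ and $\sum_{vw}1/\kappa_{vw}$. Use a separate copy of the coordinates for each $z$, let each site ground all of its copies, and let $F$ be the sum of these expressions minus $D$. Give each coordinate the range $[0,H]$ with $H=D+1+\sum_{vw}1/\kappa_{vw}$, which also makes the empty set infeasible. By Cramer's rule, multiplying $F$ by $2^{L^{O(1)}}$ makes each positive $\delta(\top[S])$ at least one. The oracle is a concave quadratic program, solvable exactly in polynomial time [11]. In each copy a maximizer has some coordinate at a bound. Its coordinates not at a bound solve a non-singular system whose matrix is a principal submatrix of the Laplacian.

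For gains and resistances we must also bound the precision. An oracle call multiplies the common denominator of the ceiling by at most $2^{L^{O(1)}}$. Each new ceiling takes its coordinates from at most $N$ oracle outputs. Every sweep starts afresh from $\top[R]$ and has polynomially many steps. So all numbers have polynomial length. $\square$

## 5 Weighted-Sum Cover Algorithm

Claim 2 in Lemma 4 needs bounded arity. In this section we use bounded range instead. Ceilings are replaced by *ring families*, that is, families of sets closed under union and intersection.

Scale the weights and $\tau$ to be integers. For $X\subseteq I$ put $\Phi_j(X)=-f_j(I\setminus X)$ and
$$F(X)=\tau+\sum_jw_j\Phi_j(X).$$
Each $\Phi_j$ is supermodular. Call $X$ *positive* if $F(X)>0$. Then $S$ is feasible exactly when it intersects every positive set, and we may assume $F(\emptyset)\le0$. In this section $X$ is *light* if its sites have total $x$-value less than $1/2$.

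For a ring family $\mathcal C$ and a supermodular $G\le F$ on $\mathcal C$, let
$$\delta_{G,\mathcal C}(S)=\max\big(\{0\}\cup\{G(X):X\in\mathcal C,\ X\cap S=\emptyset\}\big).$$
The proof of Lemma 2 shows that indicator vectors of feasible sets satisfy
$$\sum_sx(s)\big[\delta_{G,\mathcal C}(S)-\delta_{G,\mathcal C}(S+s)\big]\ge\delta_{G,\mathcal C}(S).\tag{5}$$
As with (2), these inequalities imply that no subset of the union of two light sets is positive.

Consider the ring family generated by a non-empty list of sets. Let $\bot$ be the intersection of the list. For each $i$ in its union, let $J_i$ be the intersection of the listed sets containing $i$. The members of the family are the unions of $\bot$ with some of the $J_i$. Given this description, a supermodular function can be maximized over the family in polynomial time, also with specified elements required or forbidden [16].

**Lemma 7** *Suppose $x$ satisfies (5). Let $\mathcal L$ be generated by a non-empty list of light sets, each of value at least $-2N\theta$, where $\theta>0$. We can construct a supermodular $G\le F$ on $\mathcal L$ such that $G\le O(N^6\rho)\,\theta$, and $G(X)<\theta$ implies $F(X)<\theta$.*

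**Proof:** Let $J$ range over the distinct sets $J_i$ with $i\notin\bot$. Let $J^-$ be the union of $\bot$ and all $J_i\subsetneq J$. For any function $\Phi$ on $\mathcal L$ define
$$\widehat\Phi(X)=\Phi(\bot)+\sum_{J\subseteq X}\big[\Phi(J)-\Phi(J^-)\big].$$
This function is modular on $\mathcal L$, because $J_i\subseteq X$ exactly when $i\in X$.

If $\Phi$ is supermodular then $\widehat\Phi\le\Phi$. To see this, build $X$ from $\bot$ by adding the sets $J\subseteq X$ in order of cardinality. Just before $J$ is added, the current set intersects it in $J^-$, so $\Phi$ increases by at least $\Phi(J)-\Phi(J^-)$. Hence $G_j=\Phi_j-\widehat\Phi_j$ is supermodular, with integer values in $[0,(N+1)\rho]$, and
$$F=\widehat F+\sum_jw_jG_j.$$

Next we bound $\widehat F$. Put $\xi=2N\theta$. By Lemma 1, the intersection of two listed sets has value at least $-2\xi$. Each $J_i$, and also $\bot$, is an intersection of at most $N$ listed sets $\beta_1,\beta_2,\dots$. Writing it as $\bigcap_t(\beta_1\cap\beta_t)$ and applying Lemma 1 inside $\beta_1$ shows that its value is at least $-2N\xi$. Each $J^-$ is a union of at most $N$ such sets inside one listed set, so its value is at least $-2N^2\xi$. None of these sets is positive. Therefore $|\widehat F|\le(N+1)\,2N^2\xi\le8N^4\theta$.

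Now let $W=(8N^4+1)\theta$ and
$$G=\widehat F+\sum_j\min\{w_j,W\}\,G_j.$$
This function is supermodular, at most $F$, and at most $O(N^6\rho)\,\theta$. If $G(X)<\theta$, then $G_j(X)=0$ for every $j$ with $w_j>W$, so $F(X)=G(X)$. $\square$

**Guarantee 5** *Weighted-sum cover has a deterministic polynomial-time $O(\log(N\rho))$-approximation algorithm.*

**Proof:** We adapt Figure 2, assuming first that $x$ satisfies (5). For each non-empty $B_\theta$, let $\mathcal L_\theta$ be the ring family it generates and $G_\theta$ the function from Lemma 7. In line 2 use
$$\phi(S)=\sum_\theta\delta_{G_\theta,\mathcal L_\theta}(S)/\theta.$$
After that line, every member of $\mathcal L_\theta$ disjoint from $R$ has $F$-value less than $\theta$.

A sweep starts with the family $\mathcal C$ of all sets disjoint from $R$. While $\mathcal C$ has a positive member, it takes the following step.

1. Let $\theta$ be the power of two with $\theta\le\max_{\mathcal C}F<2\theta$.
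2. For each $i$ lying in a positive member of $\mathcal C$, let $\beta^i$ be the intersection of all positive members containing $i$. One maximization for each element of $I$ determines this set.
3. For each $\beta^i$ that is not light, add its set of sites to $\mathcal Y$. Let $\mathcal C'\subseteq\mathcal C$ be generated by the light $\beta^i$, or be empty if there are none.
4. If some member of $\mathcal C'$ has value at least $\theta$, add the light $\beta^i$ to $B_\theta$ and stall. Otherwise replace $\mathcal C$ by $\mathcal C'$.

Each $\beta^i$ is an intersection of at most $N$ positive members of $\mathcal C$. By Lemma 1 its value is at least $-2N\theta$, as Lemma 7 requires.

A stall strictly enlarges $\mathcal L_\theta$, since it adds a set disjoint from $R$ with value at least $\theta$. Each enlargement after the first shrinks $\bot$, shrinks some $J_i$, or enlarges the union of the family. So there are $O(N^2)$ stalls for each $\theta$. Every value of $F$ is an integer combination of $\tau$ and the weights, with coefficients in $[-\rho,\rho]$. Thus Lemma 6 gives $\sigma=O(N\log(N\rho))$.

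Consider the last sweep, and let $R'$ intersect every set in $\mathcal Y$. A positive $X\in\mathcal C$ equals $\bigcup_{i\in X}\beta^i$. If $X$ misses $R'$, all these $\beta^i$ are light, so $X\in\mathcal C'$. A positive set missing $R\cup R'$ would therefore survive to the end of the sweep, which is impossible. So $R\cup R'$ is feasible.

Apply Lemma 3 to $\phi$ with $x$, and to $\psi$ with $2x$. Since $\phi(\emptyset)=O(N^6\rho\sigma)$ and $\psi(\emptyset)\le N\sigma$, the size of $R\cup R'$ is at most $O(\log(N\rho))\,\mathrm{size}(x)+2\max_s\mathrm{size}(s)$.

We used (5) only at the greedy steps for $\phi$, and for the subsets of the union of two members of some $B_\theta$. These are polynomially many explicit inequalities. Figure 3 and its analysis therefore apply, with $a(s)=1-\delta_{G,\mathcal C}(S+s)/\delta_{G,\mathcal C}(S)$ for a violated inequality, and with all sets $X$ restricted to miss $S_0$. $\square$

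## 6 Lower Bounds

**The network size.** Set cover is the case of capacitated $k$-medians with zero lengths and unit demands. Approximating it within $(1-\epsilon)\ln n$ is NP-hard on instances with $n$ elements and polynomially many sets [8]. So the ratio in Guarantee 3 is optimal up to a constant unless P = NP.

**The arity and the range.** Give each of $m$ unit-size sites its own Boolean coordinate, and hide a random set $O$ of $\lceil\log_2^2m\rceil$ sites. For a potential with zero set $S$, let $F=0$ if $S\supseteq O$ or $|S|>m/2$, and let $F=2^{m-|S|}$ otherwise. Adding a site to $S$ at least halves $F$, and this implies supermodularity. Since $F$ is monotone, the oracle can return its argument.

A fixed set of at most $m/2$ sites contains $O$ with probability at most $2^{-|O|}$. So an algorithm making polynomially many queries almost never finds a feasible set of size at most $m/2$. This instance has $q=N=m$ and $U=\rho=2^m$. In the oracle model, ratios of $\Omega(q/\log^2q)$ for lattice cover and $\Omega(\log\rho/(\log\log\rho)^2)$ for weighted-sum cover are therefore unavoidable.

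**The number of scales.** Take a set-cover instance with elements $1,\dots,n$ and sets $E_1,\dots,E_m$, and let $K=m+1$. Use one coordinate $z\in\{0,\dots,n\}$, and for each set a Boolean coordinate $\pi_s$ grounded by site $s$. Define
$$F=b(z)-\sum_s(1-\pi_s)\sum_{e\in E_s,\ e\le z}K^e,$$
where $b(0)=0$ and $b(z)=K^z$ for $z\ge1$. Each inner sum is non-decreasing in $z$, so each term is supermodular. The oracle just tries every $z$.

If $S$ covers element $z$, then $F\le0$ at this $z$ whenever $\pi$ vanishes on $S$. If it does not, setting $\pi_s=1$ outside $S$ gives $F\ge K^z-m\sum_{1\le e<z}K^e>0$. So the feasible sets are exactly the covers.

Here $q=2$, $N=m+1$ and $\log U=O(n\log m)$. A theorem of Nelson [13] implies that, under the exponential-time hypothesis, no polynomial-time algorithm approximates set cover within any fixed power of $\log m$. Under that hypothesis, lattice cover has no ratio polylogarithmic in $N$ alone in time polynomial in $N$, $m$ and $\log U$. We do not know whether the three problems of Guarantee 4 admit such a ratio.

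## Appendix

**Proof of Lemma 3.** By averaging, at each step some site decreases $\phi$ by at least $\phi(S)/\mathrm{size}(x)$ per unit size. So greedy adds a new site $s$ with
$$\phi(S+s)\le\phi(S)\exp(-\mathrm{size}(s)/\mathrm{size}(x)).$$
If $S$ is the set just before the last step, then $1/2<\phi(S)\le\Phi\exp(-\mathrm{size}(S)/\mathrm{size}(x))$. Hence $\mathrm{size}(S)\le\mathrm{size}(x)\ln(2\Phi)$, and the last step adds one site. $\square$

**Proof of Lemma 6.** Changing signs if necessary, let the given numbers form a vector $z\ge0$. Choose one combination from every second occupied interval, in decreasing order. This gives coefficient vectors $y_1,\dots,y_r$ with $y_t\cdot z\ge2\,y_{t+1}\cdot z$ and $y_r\cdot z>0$, where $r$ is at least half the number of occupied intervals. The polyhedron
$$\{z'\ge0:\ (y_t-2y_{t+1})\cdot z'\ge0\text{ for all }t<r,\ \ y_r\cdot z'\ge1\}$$
contains a multiple of $z$, so it has a vertex $z'$. By Cramer's rule each entry of $z'$ is at most $M!\,(3Q)^M$. Thus $2^{r-1}\le y_1\cdot z'\le MQ\,M!\,(3Q)^M$, and $r=O(M\log(MQ))$. $\square$
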